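\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\renewcommand{\P}{\mathsf P}
\newcommand{\Q}{\mathsf Q}
\newcommand{\Qx}{\mathsf Q^{\times}}
\newcommand{\E}{\mathsf E}
\newcommand{\R}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}

\title{Canonical correlations determine the sample complexity of mediation analysis with many intermediate confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized interventional effects, and two of the four recanting twin effects, average the outcome regression over a law in which the intermediate confounders $Z$ and the mediators $M$ are conditionally independent. The theory of their one-step estimators assumes that this law has a bounded density with respect to the observed one. We determine what is possible when high-dimensional dependence makes this assumption fail. We assume only that the regression is an inner product of arbitrary bounded features of $Z$ and of $M$. When $(Z,M)$ has a known conditional law that is Gaussian or consists of independent discrete pairs, the sample size needed for error $\eps$ is the number of non-linear canonical correlations between $Z$ and $M$ above $\eps^{1+o(1)}$, up to a dimension-free power of $\eps$. With $d$ equally correlated pairs, consistent estimation is possible if and only if $d=n^{o(1)}$, whereas non-negative weighting requires $d=O(\log n)$. When $d^{k-1}\ll n\ll d^k$ we find the exact, positive limit of the minimax risk. For Gaussian canonical correlations $\rho_j=j^{-\beta+o(1)}$, the minimax rate is $n^{-\min\{1/2,\,1-\rho_1,\,\beta\}+o(1)}$. Explicit signed weights attain the upper bounds.
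\end{abstract}

\section{Introduction}

\subsection{Prior literature}

Mediation analysis asks how much of a treatment effect is transmitted by intermediate variables $M$. The question is hardest when treatment also affects common causes $Z$ of $M$ and the outcome. Natural effects are then not identified (Avin et al., 2005), and analysts turn to randomized interventional effects (VanderWeele et al., 2014) or recanting twin effects (D\'iaz, 2024). Liu et al.\ (2024) showed that these and four other families of effects are contrasts of two functionals, $\psi^N$ and $\psi^R$. Following work of D\'iaz et al.\ (2021) and Rudolph et al.\ (2022), they proposed one-step estimators intended for high-dimensional $Z$ and $M$. Their theory assumes bounded Riesz representers.

This assumption means different things for the two functionals. For $\psi^N$ it asks for overlap between treatment arms. For $\psi^R$ it also limits the dependence between $Z$ and $M$, because one representer contains the density of the product of their marginals with respect to their joint law. With $d$ independent copies of a dependent pair, the second moment of this density is exponential in $d$. For one Gaussian pair with correlation at least $1/2$, it is infinite. Permutation importance has the same extrapolation problem (Hooker et al., 2021).

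Three lines of work bear on this situation. First, poor overlap is known to slow convergence (Khan and Tamer, 2010), to be typical in high dimension (D'Amour et al., 2021), and to make importance sampling exponentially expensive (Chatterjee and Diaconis, 2018). Recent work on positivity in mediation checks the assumption (Chatton et al., 2026) or changes the estimand (He and Zhang, 2026). Second, over a convex class of regressions, the minimax risk of a linear functional is governed by a modulus of continuity and is nearly attained by balancing weights (Donoho, 1994; Hirshberg and Wager, 2021; Mou et al., 2023). That theory leaves the modulus to be evaluated in each problem. Third, extrapolation without a bounded density ratio has been established for additive regressions (Dong and Ma, 2023) and for low-degree polynomials (Kalavasis et al., 2024). The model closest to ours is that of Simchowitz et al.\ (2023), who also write the regression as an inner product of two feature maps. They need spectral decay of the features and a training law that dominates a constant multiple of certain product laws. We assume neither. We know of no earlier matching bounds for $\psi^R$ in high dimension.

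\subsection{Our contribution}

We show how far the assumption of bounded representers can be relaxed. Our main result gives the sample complexity of $\psi^R$ for every Gaussian law of $(Z,M)$ and every law made of independent discrete pairs. The answer depends on the canonical correlations and has no other dependence on dimension.

The lower bound separates the two functionals of Liu et al.\ (2024). In a simple randomized trial with $n^{\gamma}$ confounders and mediators, for any $\gamma>0$, the functional $\psi^N$ is estimable at rate $n^{-1/2}$. Yet neither randomized interventional effect, and neither recanting twin effect through $Z$, has a uniformly consistent estimator. This holds even if all the Riesz representers are known and exact independent copies $Z^\pi$ of the confounders are supplied. The upper bound shows that overlap is not the real barrier: consistent estimation, even at a polynomial rate, can be possible when the target law and the observed law are asymptotically singular.

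The estimator continues an analytic function from the observed correlations to zero correlation. Related uses of complex analysis and of smoothed series appear in population recovery (Polyanskiy et al., 2017) and in the prediction of unseen species (Orlitsky et al., 2016). Our summation rule is a typical mean of a Dirichlet series (Hardy and Riesz, 1915). The limiting risk turns out to be the extremal quantity that Szehr and Zarouf (2017) studied for Sch\"affer's problem on matrix inverses.

Section~\ref{sec:model} defines the estimands and the model. Section~\ref{sec:minimax} states the minimax results, and Section~\ref{sec:est} constructs the estimators. Section~\ref{sec:ext} treats sparse networks and estimated designs. Section~\ref{sec:ex} gives an example, and Section~\ref{sec:disc} discusses limitations. Proofs are in the appendix.

\section{Estimands and model}\label{sec:model}

We observe $n$ independent copies of $(W,A,Z,M,Y)$, where $W$ denotes covariates, $A\in\{0,1\}$ is the treatment, and $|Y|\le1$. Let $\theta(a,z,m,w)$ be the regression of $Y$ on the other variables, and write $\Q f=\int f\dd\Q$. The functionals of Liu et al.\ (2024) are
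\begin{align*}
\psi^N(a_1,a_2,a_3)&=\E\int\theta(a_1,z,m,W)\dd\P(m\mid a_2,z,W)\dd\P(z\mid a_3,W),\\
\psi^R(a_1,a_2,a_3,a_4)&=\E\int\theta(a_1,z,m,W)\dd\P(z\mid a_2,W)\dd\P(m\mid a_3,z',W)\dd\P(z'\mid a_4,W).
\end{align*}
The randomized interventional direct and indirect effects, and the recanting twin effects through $Z$, are
\begin{align*}
\mathrm{RIDE}&=\psi^R(1,1,0,0)-\psi^R(0,0,0,0),&\mathrm{RIIE}&=\psi^R(1,1,1,1)-\psi^R(1,1,0,0),\\
\mathrm{RT}_2&=\psi^R(0,1,1,1)-\psi^R(0,0,1,1),&\mathrm{RT}_3&=\psi^R(0,0,1,1)-\psi^R(0,0,1,0).
\end{align*}

Fix an index $(a_1,\dots,a_4)$. Let $\Q$ be the law of $(Z,M)$ given $A=a_1$ and $W=w$, let $\Qx$ be the product of its two marginals, and let $\lambda=\mathrm d\Qx/\mathrm d\Q$. We suppress $w$ in this notation. Define the density ratios
\[
u(z)=\frac{\P(z\mid a_2,w)}{\P(z\mid a_1,w)},\qquad
v(m)=\frac{\int\P(m\mid a_3,z',w)\dd\P(z'\mid a_4,w)}{\P(m\mid a_1,w)}.
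\]
Then $\psi^R=\E\{\Qx(uv\theta)\}$, and the last Riesz representer of Liu et al.\ (2024) is
\begin{equation}\label{eq:alpha}
\alpha_4^R=\frac{\one(A=a_1)}{\P(a_1\mid W)}\,u\,v\,\lambda .
\end{equation}
We call the index \emph{diagonal} if $a_1=\dots=a_4$. In that case $u=v=1$. We retain overlap between treatment arms and place no bound on $\lambda$.

\begin{assumption}[Overlap between arms]\label{a:over}
For every $w$, $\P(a_1\mid w)\ge1/B$, $\Q u^2\le B$ and $\Q v^2\le B$.
\end{assumption}

Some restriction on the regression is then necessary, as Section~\ref{sec:ex} shows. We use the unit ball of the factorization norm,
\[
\Theta=\Big\{\sum_{l\ge1}f_l(z)g_l(m):\ \sum_lf_l(z)^2\le1\text{ and }\sum_lg_l(m)^2\le1\text{ for all }z,m\Big\}.
\]

\begin{assumption}[Bounded interaction]\label{a:theta}
For every $(a,w)$, $\theta(a,\cdot,\cdot,w)\in\Theta$.
\end{assumption}

The features are unknown measurable functions. No smoothness, sparsity or finite rank is required. The class is convex (concatenate features) and closed under products (tensor them). It contains every $f(z)g(m)$ with $|f|,|g|\le1$, and hence every tree ensemble whose absolute leaf values sum to at most one. It also contains the unit ball of the Gaussian reproducing kernel Hilbert space for every bandwidth, because that kernel is a product of normalized kernels in $z$ and $m$.

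\begin{assumption}[Paired design]\label{a:pair}
After separate invertible transformations of $Z$ and $M$, which may depend measurably on $w$, we have $\Q=\bigotimes_{j=1}^d\Q_j$. The law $\Q_j$ of $(Z_j,M_j)$ does not depend on $w$. For a constant $p_0\in(0,1)$, it is standard bivariate normal with correlation in $[0,1-p_0]$, or a law on a finite rectangle with all cell probabilities at least $p_0$, or a product law.
\end{assumption}

Let $\rho_j$ be the maximal correlation of $(Z_j,M_j)$. By canonical correlation analysis, \ref{a:pair} covers every non-degenerate Gaussian model for $(Z,M)$ with arbitrary mean functions and a covariance that does not depend on $w$. The $\rho_j$ are then the partial canonical correlations. The transformations preserve $\Theta$, so we work in the transformed coordinates.

We call the law of $(W,A,Z,M)$ the \emph{design} and treat it as known, except in Proposition~\ref{prop:fit}. Define
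\[
\R_n=\inf_{\hat\psi}\sup\E|\hat\psi-\psi^R|,\qquad n^*(\eps)=\min\{n:\R_n\le\eps\},
\]
where the supremum is over outcome laws satisfying \ref{a:theta}. Estimators may be randomized. In particular, they may draw exact copies $Z^\pi$ from $\P(z\mid A,W)$.

\section{Minimax theory}\label{sec:minimax}

For $S\subset\{1,\dots,d\}$ let $\rho_S=\prod_{j\in S}\rho_j$, with $\rho_\emptyset=1$, and define
\[
N(\eps)=\#\{S:\rho_S>\eps\}.
\]
The non-linear canonical correlations of $Z$ and $M$ are the singular values of the conditional expectation operator $g(M)\mapsto\E_\Q\{g(M)\mid Z\}$. The number of them above $\eps$ lies between $N(\eps)$ and $\eps^{-C}N(\eps)$, with $C=C(p_0)$; see Appendix~\ref{app:prop}.

\begin{theorem}[Sample complexity]\label{thm:main}
Assume \ref{a:over}--\ref{a:pair} and let $\eta\in(0,1)$. There is a constant $C=C(B,p_0,\eta)$ such that, for all $\eps\le1/C$,
\[
n^*(\eps)\le\eps^{-C}N(\eps/C).
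\]
If also $u,v\ge1/B$, as holds for a diagonal index, then
\[
n^*(\eps)\ge\eps^{C}N(\eps^{1-\eta}).
\]
\end{theorem}

The constant does not depend on $d$, and both bounds hold for each individual design. The lower bounds of this section use regressions that vanish outside arm $a_1$. Those for the index $(0,0,0,0)$ therefore apply to the RIDE, whatever the design in the treated arm.

\begin{coro}[Dimension threshold]\label{cor:thr}
Consider a diagonal index and a sequence of designs satisfying \ref{a:over} and \ref{a:pair} with fixed $B$ and $p_0$.
\begin{enumerate}
\item[(a)] $\R_n\to0$ if and only if $\#\{j:\rho_j>\tau\}\le n^{o(1)}$ for every fixed $\tau>0$.
\item[(b)] If all $\rho_j$ equal a fixed $\rho>0$, $d/\log n\to\infty$ and $\log d=o(\log n)$, then
\[
\R_n=\rho^{\{1+o(1)\}\log n/\log(d/\log n)}.
\]
\end{enumerate}
\end{coro}

Theorem~\ref{thm:main} leaves powers of $\eps$ unresolved. For Gaussian designs with a polynomially decaying spectrum we can determine the exponent.

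\begin{theorem}[Polynomial rates]\label{thm:gauss}
Fix $1>\rho_1\ge\rho_2\ge\cdots$ with $\rho_j=j^{-\beta+o(1)}$ for some $\beta>0$. Assume \ref{a:over}--\ref{a:pair} with fixed $B$, a diagonal index, and $d\ge n$ Gaussian pairs with correlations $\rho_1,\dots,\rho_d$. Then
\[
\R_n=n^{-\min\{1/2,\ 1-\rho_1,\ \beta\}+o(1)}.
\]
\end{theorem}

When $\beta<1/2$, the sum $\sum_j\rho_j^2$ diverges, so $\Q$ and $\Qx$ become mutually singular as $d\to\infty$. The rate is nevertheless polynomial, however large $d$ is.

Above the threshold of Corollary~\ref{cor:thr}, we can compute the error that remains. Let
\begin{equation}\label{eq:kappa}
\kappa_k(\rho)=\min_{\deg p<k}\ \sup_{l=0,1,2,\dots}\big|\one(l=0)-p(l)\rho^l\big|,
\end{equation}
where the minimum is over real polynomials.

\begin{theorem}[Exact limiting risk]\label{thm:stair}
Assume \ref{a:over}--\ref{a:pair} with fixed $B$ and $p_0$, a diagonal index, and all $\rho_j$ equal to a fixed $\rho>0$. Fix an integer $k\ge1$. If $n/d^{k-1}\to\infty$ and $n/d^k\to0$, then
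\[
\R_n\longrightarrow\kappa_k(\rho).
\]
Moreover, $\kappa_1(\rho)=\rho/(1+\rho)$, and $\kappa_k(\rho)\asymp\rho^k/\sqrt k$ with constants depending only on $\rho$.
\end{theorem}

The limiting risk is thus a staircase in $\log n/\log d$, and it is the same for Gaussian and discrete pairs. Each further reduction of the error by a factor of about $\rho$ costs a factor $d$ in sample size.

\section{Estimators and their risk}\label{sec:est}

We replace $\lambda$ in \eqref{eq:alpha} by a signed weight $\omega(z,m)$. The weight need not approximate $\lambda$. It only has to make functions of $Z$ nearly uncorrelated with functions of $M$, an aim shared by the independence weights of Huling et al.\ (2024). Define its \emph{imbalance} by
\[
\delta(\omega)=\sup|\Q(\omega fg)-\Qx(fg)|,
\]
where the supremum is over bounded $f(z)$ and $g(m)$ with $\Q f^2,\Q g^2\le1$. For $L\ge1$, and with $\P_n$ the empirical distribution, let
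\begin{equation}\label{eq:est}
\hat\psi=\P_n(\alpha Y),\qquad\alpha=\frac{\one(A=a_1)}{\P(a_1\mid W)}\,(u\wedge L)(v\wedge L)\,\omega .
\end{equation}

\begin{proposition}\label{prop:risk}
Assume \ref{a:over} and \ref{a:theta}. If $\delta(\omega)\le\delta$ and $\Q\omega^2\le V$ for every $w$, then
\[
\E|\hat\psi-\psi^R|\le B\delta+2B/L+L^2\sqrt{BV/n}.
\]
For a diagonal index, $\E|\hat\psi-\psi^R|\le\delta+\sqrt{BV/n}$.
\end{proposition}

To construct $\omega$, we use a likelihood ratio $\ell_j(t)$ that moves the correlation of pair $j$ from $\rho_j$ to $t$. Let $\lambda_j=\mathrm d\Qx_j/\mathrm d\Q_j$, and let $\varphi_t$ be the standard bivariate normal density with correlation $t$. Set
\begin{equation}\label{eq:path}
\ell_j(t)=1+(1-t/\rho_j)(\lambda_j-1)\quad\text{(finite pair)},\qquad
\ell_j(t)=\varphi_t/\varphi_{\rho_j}\quad\text{(Gaussian pair)}.
\end{equation}
Pairs with $\rho_j=0$ need no reweighting and are left out. The data are informative near $t=\rho_j$, while the target is at $t=0$. The map $b_j(x)=(\rho_j-x)/(1-\rho_jx)$ preserves the unit disc and exchanges these two points. Define $\ell_{j,i}$ by the Taylor expansion $\ell_j\{b_j(x)\}=\sum_{i\ge0}x^i\ell_{j,i}$. For a vector $\nu$ of non-negative integers, write $\rho^\nu=\prod_j\rho_j^{\nu_j}$. Our weight is the finite sum
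\begin{equation}\label{eq:omega}
\omega_\eps=\sum_{\nu:\,\rho^\nu>\eps}\Big(1-\frac{\eps^2}{\rho^{2\nu}}\Big)\rho^\nu\prod_j\ell_{j,\nu_j}.
\end{equation}

\begin{proposition}\label{prop:weight}
Under \ref{a:pair}, for every $\eps>0$ we have $\delta(\omega_\eps)\le\eps$ and $\Q\omega_\eps^2\le\eps^{-C}N(\eps)$, where $C=C(p_0)$.

If every $\lambda_j$ is square integrable, the first formula in \eqref{eq:path} may be used for all pairs. Then still $\delta(\omega_\eps)\le\eps$, and
\begin{equation}\label{eq:damp}
\omega_\eps=\sum_{S:\,\rho_S>\eps}\gamma_S\prod_{j\in S}(\lambda_j-1),\qquad
\gamma_S=\E\Big(1-\eps^2\prod_{j\in S}\rho_j^{-2G_j}\Big)_+\in[0,1],
\end{equation}
where the $G_j$ are independent geometric variables on $\{1,2,\dots\}$ with success probabilities $1-\rho_j^2$.
\end{proposition}

Since $\lambda=\sum_S\prod_{j\in S}(\lambda_j-1)$, formula \eqref{eq:damp} is a damped Hoeffding expansion of the true density ratio. The estimator does not fit the outcome regression, and it does not use the features $f_l,g_l$.

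\section{Extension to sparse networks and estimated designs}\label{sec:ext}

Consistency in dimension $n^{o(1)}$ does not require independent pairs. The next assumption allows any number of mediators, each of which may depend on all earlier mediators.

\begin{assumption}[Sparse confounding]\label{a:net}
For every $w$, the confounders $Z_1,\dots,Z_d$ are independent under $\Q$. Each mediator takes finitely many values, and $\Q(m_j\mid m_1,\dots,m_{j-1},z)\ge p_0$. Each of these conditional laws depends on at most $\Delta$ confounders, and each confounder enters at most $\Delta$ of them.
\end{assumption}

\begin{theorem}\label{thm:net}
Under \ref{a:over}, \ref{a:theta} and \ref{a:net}, $n^*(\eps)\le(2d)^{C\log(1/\eps)}$ for all $\eps\le1/2$, where $C=C(B,p_0,\Delta)$.
\end{theorem}

Independent binary pairs satisfy \ref{a:net}, so Theorem~\ref{thm:stair} shows that an exponent of order $\log(1/\eps)$ is necessary.

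Now suppose that the law of $(A,Z,M)$ given $W$ is fitted on an independent sample, on which we condition. Combining the fit with the true law of $W$ gives the \emph{fitted design}. Let $\hat\alpha$ be the weight in \eqref{eq:est} computed from it. Computing $\hat\alpha$ does not require the law of $W$.

\begin{proposition}\label{prop:fit}
Suppose that, under the fitted design, $\hat\alpha$ has second moment at most $V$ and $\P_n(\hat\alpha Y)$ has bias at most $\eps$ uniformly over \ref{a:theta}. Let $\zeta$ bound the total variation distance between the true and fitted designs, and also between the two laws of $(W,Z,M)$ over which $\psi^R$ averages $\theta$. After $\hat\alpha$ is clipped to $[-V/\eps,V/\eps]$, the mean absolute error under the true design is at most
\[
2\eps+2\zeta+(V/\eps)(2\zeta+n^{-1/2}).
\]
\end{proposition}

Suppose $d=n^{o(1)}$ and the fitted design satisfies \ref{a:over} and either \ref{a:pair} or \ref{a:net}, with fixed constants. Then we can let $\eps\to0$ so slowly that $V/\eps\le n^{o(1)}$. Any polynomial rate $\zeta=O(n^{-c})$ therefore suffices for consistency.

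\section{Illustrative example}\label{sec:ex}

Consider a trial with $\P(A=1)=1/2$ and no covariates. There are $d$ independent pairs $(Z_j,M_j)\in\{-1,1\}^2$ with uniform marginals and correlation $\rho\in(0,1)$. In this section $\Q$ denotes their law. They are independent of $(A,Z_0,M_0)$, where $(Z_0,M_0)$ is one further pair of signs with
\[
\E(Z_0\mid A)=A/2,\qquad\E(M_0\mid A,Z_0)=Z_0/2.
\]
The Riesz representers of $\psi^N$ are bounded by $4$. Weighting therefore estimates $\psi^N$ with error at most $4/\sqrt n$, for every $d$.

Now take $\theta=\pm\frac12(z_0+m_0)\vartheta$, where $\vartheta\in\Theta$ depends on the other pairs. Then $\psi^R=\pm(a_2/4+a_4/8)\Qx\vartheta$, so
\[
(\mathrm{RIDE},\mathrm{RIIE},\mathrm{RT}_2,\mathrm{RT}_3)=\pm\big(\tfrac14,\tfrac18,\tfrac14,\tfrac18\big)\Qx\vartheta .
\]
The two-point argument that proves Theorem~\ref{thm:stair} shows that each of the four effects has minimax risk at least $\kappa_k(\rho)/8-o(1)$ whenever $n=o(d^k)$.

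The least favorable regressions are simple. Let $x_j=z_jm_j$, and let $\bar e_l(x)$ be the average of $\prod_{j\in S}x_j$ over all sets $S$ of size $l$. For $\rho=1/2$, take $\vartheta=\{1-3\bar e_1(x)+4\bar e_3(x)\}/8$. Then $\Qx\vartheta=1/8$, and expansion \eqref{eq:taylor} below gives
\[
\Q\vartheta^2=\frac{81}{256}\binom d2^{-1}+\frac{27}{256}\binom d3^{-1}.
\]
With $d=1000$ and $n=10^5$, Lemma~\ref{lem:two} shows that every estimator of $\psi^R(0,0,0,0)$ or of the RIDE has worst-case mean absolute error at least $0.08$.

The example also explains three choices made above.

\emph{The regression must be restricted.} For $\vartheta=\one(\lambda>n^2)$ we have $\Q\vartheta^2\le n^{-2}$ and $1-\Qx\vartheta\le n\Q\sqrt\lambda=ne^{-cd}$, with $c=c(\rho)>0$. Over all regressions bounded by one, the minimax risk for a diagonal index thus tends to one as soon as $d/\log n\to\infty$.

\emph{The weights must be signed.} We always have $\delta(\omega)\ge|\Q\omega-1|$. If $\omega\ge0$, the Cauchy--Schwarz and Hoeffding inequalities also give
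\[
\delta(\omega)\ge\Q\{\omega\,\bar e_1(x)\}\ge\tfrac\rho2\,\Q\omega-2(\Q\omega^2)^{1/2}e^{-d\rho^2/16}.
\]
Non-negative weights with vanishing imbalance therefore have variance exponential in $d$.

\emph{Plain truncation can fail.} The Riesz learning loss is equivalent to $\Q(\omega-\lambda)^2$. Over sums of functions of fewer than $k$ pairs, it is minimized by $\omega=\sum_{|S|<k}\prod_{j\in S}(\lambda_j-1)$. For $\vartheta=x_1\cdots x_l$ with $1\le l\le d$, this weight has bias
\[
\rho^l\sum_{i<k}(-1)^i\binom li=(-1)^{k-1}\binom{l-1}{k-1}\rho^l .
\]
At $l=2k-1$ the magnitude is $(2\rho)^{2k}e^{o(k)}$, which diverges if $\rho>1/2$.

\section{Discussion}\label{sec:disc}

The functionals $\psi^N$ and $\psi^R$ can be estimated by a common algorithm, but their statistical limits in high dimension are very different. For $\psi^R$, the quantity to examine is the spectrum of canonical correlations between confounders and mediators. Arbitrarily many correlations that tend to zero uniformly are compatible with consistency, although they can destroy overlap. Polynomially many correlations of fixed size are not.

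Several questions remain. Our matching bounds concern known paired designs. For sparse networks we identify only the worst-case order of the exponent, and for estimated designs we prove only sufficient conditions. Theorem~\ref{thm:main} loses $\eta$ in the argument of $N$, and Theorem~\ref{thm:stair} does not cover the transitions $n\asymp d^k$. Finally, one could apply the weights to the residuals of a fitted regression. This would reduce the bias bound only when the fitting error is small in the factorization norm, which a small prediction error does not guarantee.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Avin, C., Shpitser, I. and Pearl, J. (2005). Identifiability of path-specific effects. \emph{IJCAI}.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28.

Chatton, A., Lefebvre, G., Schnitzer, M. and Talbot, D. (2026). The positivity assumption in causal mediation analyses? Checked! arXiv:2607.25072.

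D'Amour, A., Ding, P., Feller, A., Lei, L. and Sekhon, J. (2021). Overlap in observational studies with high-dimensional covariates. \emph{J. Econometrics} 221.

D\'iaz, I. (2024). Non-agency interventions for causal mediation in the presence of intermediate confounding. \emph{J. R. Stat. Soc. B} 86.

D\'iaz, I., Hejazi, N., Rudolph, K. and van der Laan, M. (2021). Nonparametric efficient causal mediation with intermediate confounders. \emph{Biometrika} 108.

Dong, K. and Ma, T. (2023). First steps toward understanding the extrapolation of nonlinear models to unseen domains. \emph{ICLR}.

Donoho, D. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22.

Hardy, G. H. and Riesz, M. (1915). \emph{The General Theory of Dirichlet's Series}. Cambridge.

He, Q. and Zhang, B. (2026). Dealing with positivity violations in mediation analysis via weighted controlled effects, with application to assessing immune correlates of protection in antigen-experienced participants. arXiv:2604.06407.

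Hirshberg, D. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49.

Hooker, G., Mentch, L. and Zhou, S. (2021). Unrestricted permutation forces extrapolation. \emph{Stat. Comput.} 31.

Huling, J., Greifer, N. and Chen, G. (2024). Independence weights for causal inference with continuous treatments. \emph{J. Amer. Statist. Assoc.} 119.

Kalavasis, A., Zadik, I. and Zampetakis, M. (2024). Transfer learning beyond bounded density ratios. arXiv:2403.11963.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} 78.

Liu, R., Williams, N., Rudolph, K. and D\'iaz, I. (2024). General targeted machine learning for modern causal mediation analysis. arXiv preprint, August 2024.

Mou, W., Ding, P., Wainwright, M. and Bartlett, P. (2023). Kernel-based off-policy estimation without overlap. arXiv:2301.06240.

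Orlitsky, A., Suresh, A. and Wu, Y. (2016). Optimal prediction of the number of unseen species. \emph{PNAS} 113.

Polyanskiy, Y., Suresh, A. and Wu, Y. (2017). Sample complexity of population recovery. \emph{COLT}.

Rudolph, K., Williams, N. and D\'iaz, I. (2022). Nonparametric estimators of interventional (transported) direct and indirect effects that accommodate multiple mediators and multiple intermediate confounders. arXiv:2212.08164.

Simchowitz, M., Gupta, A. and Zhang, K. (2023). Tackling combinatorial distribution shift: a matrix completion perspective. arXiv:2307.06457.

Szehr, O. and Zarouf, R. (2017). A constructive approach to Sch\"affer's conjecture. arXiv:1705.10704.

VanderWeele, T., Vansteelandt, S. and Robins, J. (2014). Effect decomposition in the presence of an exposure-induced mediator-outcome confounder. \emph{Epidemiology} 25.
\par}

\appendix

\section{Auxiliary results}

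Norms of functions are $L^2(\Q)$ norms, and norms of operators are operator norms.

\begin{lemma}[Two points]\label{lem:two}
Assume \ref{a:pair} and $u,v\ge b_0>0$. For every $\vartheta\in\Theta$,
\[
\R_n\ge b_0^2\,|\Qx\vartheta|\,\big\{1-(2n\Q\vartheta^2)^{1/2}\big\}.
\]
\end{lemma}
\begin{proof}
Let $Y\in\{-1,1\}$ have regression $\theta=\pm b_0^2\vartheta/(uv)$ in arm $a_1$ and zero in the other arm. Both laws satisfy \ref{a:theta}, and their values of $\psi^R$ are $\pm b_0^2\Qx\vartheta$. Their Hellinger affinity is $\E\sqrt{1-\theta^2}\ge1-\Q\vartheta^2$. The total variation distance between the laws of the samples is thus at most $\{1-(1-\Q\vartheta^2)^{2n}\}^{1/2}\le(2n\Q\vartheta^2)^{1/2}$. Integrate $|\hat\psi-\psi|+|\hat\psi+\psi|\ge2|\psi|$ against the smaller of the two sample densities.
\end{proof}

Say that an integrable weight $\omega$ \emph{represents} a bounded operator $T:L^2(M)\to L^2(Z)$ if $\Q(\omega fg)=\Q(f\cdot Tg)$ for all bounded $f(z)$ and $g(m)$. Let $\Pi$ map a function to its mean. Then $\delta(\omega)=\|T-\Pi\|$ for real $\omega$. If $\omega_j$ represents $T_j$ under $\Q_j$, then $\prod_j\omega_j$ represents $\bigotimes_jT_j$. This is immediate for products of coordinate functions and extends by linearity and bounded convergence.

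\begin{lemma}[Analytic paths]\label{lem:path}
Under \ref{a:pair}, $\rho_j\le\bar\rho:=1-p_0$. There are $r\in(0,p_0)$ and $C_0$, depending only on $p_0$, such that the following holds whenever $\rho_j>0$.
\begin{enumerate}
\item[(a)] There are orthogonal decompositions $L^2(Z_j)=\bigoplus_{l\ge0}\mathcal H_l$ and $L^2(M_j)=\bigoplus_{l\ge0}\mathcal H_l'$, with the constants at level $0$, and contractions $U_l:\mathcal H_l'\to\mathcal H_l$ with $U_0=\Pi$. Hence $T_j(t)=\bigoplus_lt^lU_l$ is an analytic family of contractions on $|t|<1$, with $T_j(0)=\Pi$.
\item[(b)] On the complex disc $|t-\rho_j|\le r$, the map $t\mapsto\ell_j(t)\in L^2(\Q_j)$ is analytic, has norm at most $C_0$, and represents $T_j(t)$. Also $\ell_j(\rho_j)=1$ and $\Q_j\ell_j(t)=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a finite pair, $\Q_j=p_0\Qx_j+(1-p_0)\Q'$ for a law $\Q'$ with the same marginals, so $\rho_j\le1-p_0$. Let $T$ be the conditional expectation operator of the pair. Put all centered functions at level $1$, and let $U_1=(T-\Pi)/\rho_j$. The weights $1$ and $\lambda_j$ represent $T$ and $\Pi$, so $\ell_j(t)$ represents $\Pi+tU_1$. This step uses only $\lambda_j\in L^2(\Q_j)$. The covariance of an indicator of $Z_j$ and an indicator of $M_j$ is at most $\rho_j$ in absolute value. Hence $|\lambda_j-1|\le\rho_j/p_0$ and $|\ell_j(t)-1|\le|t-\rho_j|/p_0$.

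For a Gaussian pair, let level $l$ be spanned by the $l$th Hermite polynomial, and let $U_l$ map that polynomial in $m_j$ to the same polynomial in $z_j$. Mehler's formula gives the representation for real $t$. With $y_\pm=(z_j\pm m_j)/\sqrt2$,
\[
\varphi_t=\frac1{2\pi\sqrt{1-t^2}}\exp\Big\{-\frac{y_+^2}{2(1+t)}-\frac{y_-^2}{2(1-t)}\Big\}.
\]
For $r$ small enough, $\mathrm{Re}\,(1\pm t)^{-1}\ge\frac34(1\pm\rho_j)^{-1}$ on the disc. Then $|\varphi_t|^2/\varphi_{\rho_j}\le C\exp\{-(y_+^2+y_-^2)/8\}$. This integrable envelope gives the norm bound and analyticity. The representation extends to complex $t$ by the identity theorem.
\end{proof}

\begin{lemma}[Bounded canonical functions]\label{lem:clip}
Assume \ref{a:pair}. For each $\eta\in(0,1]$ there is $H=H(\eta,p_0)\ge1$ with the following property. Whenever $0<\rho\le\rho_j$, there are centered functions $\phi_j(z_j)$ and $\chi_j(m_j)$, bounded by $H$ and with second moments at most $1+\eta$, such that $\Q_j(\phi_j\chi_j)=\rho$.
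\end{lemma}
\begin{proof}
The maximal correlation is attained by standardized functions that are standard normal or bounded by $p_0^{-1/2}$. For $\xi\in(0,1/2)$, clip them at a level depending only on $\xi$ and $p_0$, and recenter. The resulting $f,g$ have norm at most one and are within $\xi$ of the originals. The covariance form has norm $\rho_j$ on centered functions, so $\Q_j(fg)\ge(1-2\xi)\rho_j$. Rescale $g$ by a factor at most $(1-2\xi)^{-1}$, and take $\xi$ small.
\end{proof}

Let $\mathcal F_k(\rho)$ be the set of real polynomials $F(t)=\sum_lc_lt^l$ that are divisible by $(t-\rho)^k$ and satisfy $\sum_l|c_l|\le1$.

\begin{lemma}[The extremal constant]\label{lem:kappa}
For $\rho\in(0,1)$, $\kappa_k(\rho)=\sup\{F(0):F\in\mathcal F_k(\rho)\}\asymp\rho^k/\sqrt k$.
\end{lemma}
\begin{proof}
Expression \eqref{eq:kappa} is the distance from a vector to a finite-dimensional subspace of the space of null sequences. By the Hahn--Banach theorem, it equals the supremum of $c_0$ over sequences with $\sum|c_l|\le1$ and $\sum_lc_lp(l)\rho^l=0$ whenever $\deg p<k$. The constraints say that $\sum_lc_lt^l$ vanishes to order $k$ at $\rho$. Polynomials suffice: truncate the series, subtract the Taylor polynomial of degree $k-1$ of the truncation at $\rho$, which tends to zero, and renormalize.

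Let $b(t)=(\rho-t)/(1-\rho t)$ and $b^k=\sum_l\beta_lt^l$. On the unit circle, $|b|=1$ and $|b'|\le2/(1-\rho)$. Parseval's identity gives $\sum_l(k^2+l^2)\beta_l^2\le Ck^2$, so $\sum_l|\beta_l|\le C\sqrt k$ by Cauchy--Schwarz. Since $b^k(0)=\rho^k$, the lower bound follows.

The upper bound is due to Szehr and Zarouf (2017). Their Lemma~1 states that all Taylor coefficients of $(1-t^2)b^k$ are at most $C(\rho)/\sqrt k$ in absolute value. For $F\in\mathcal F_k(\rho)$, the function $F/b^k$ is a polynomial. The inner product of $t^2F$ and $(1-t^2)b^k$ on the circle is therefore the mean of $(t^2-1)F/b^k$, which is $-F(0)/\rho^k$. Hence $|F(0)|\le C(\rho)\rho^k/\sqrt k$.
\end{proof}

\begin{lemma}[Hiding a polynomial]\label{lem:hide}
Assume \ref{a:pair}. Let $J$ be a set of $d'$ pairs with $\rho_j\ge\rho>0$. Let $F\in\mathcal F_k(\rho)$ have degree at most $D$, where $k\le D\le d'/2$. With $\eta$ and $H$ as in Lemma~\ref{lem:clip}, there is $\vartheta\in\Theta$, depending only on the pairs in $J$, such that
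\[
\Qx\vartheta\ge(1+2\eta)^{-D}F(0)-2e^{-\eta^2d'/H^4},\qquad\Q\vartheta^2\le(2H^2)^{2D}\binom{d'}k^{-1}.
\]
\end{lemma}
\begin{proof}
Let $x_j=\phi_j\chi_j$ for $j\in J$, and let $\bar e_l(x)=\binom{d'}l^{-1}\sum_{|S|=l}\prod_{j\in S}x_j$. Put $\vartheta_0=\sum_lc_l\bar e_l(x)$. Under $\Qx$ the $x_j$ are independent and centered, so $\Qx\vartheta_0=F(0)$. The identity $\bar e_l(x)=\sum_i\binom li\rho^{l-i}\bar e_i(x-\rho)$ gives
\begin{equation}\label{eq:taylor}
\vartheta_0=\sum_{i=k}^D\frac{F^{(i)}(\rho)}{i!}\,\bar e_i(x-\rho).
\end{equation}
Under $\Q$ the $x_j-\rho$ are independent and centered. The terms in \eqref{eq:taylor} are thus orthogonal, and $\|\bar e_i(x-\rho)\|^2\le H^{4i}/\binom{d'}i$. Also $|F^{(i)}(\rho)|/i!\le\binom Di$. Hence $\Q\vartheta_0^2\le4^DH^{4D}/\binom{d'}k$.

It remains to enforce membership in $\Theta$. Write $\vartheta_0=\sum_Sf_Sg_S$, where for $|S|=l$,
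\[
f_S=|c_l|^{1/2}\binom{d'}l^{-1/2}\prod_{j\in S}\phi_j,\qquad
g_S=\mathrm{sign}(c_l)\,|c_l|^{1/2}\binom{d'}l^{-1/2}\prod_{j\in S}\chi_j.
\]
By Maclaurin's inequality, $\sum_Sf_S^2\le\sum_l|c_l|(\sum_j\phi_j^2/d')^l$. This is at most $(1+2\eta)^D$ on the event $E_Z=\{\sum_j\phi_j^2/d'\le1+2\eta\}$. Define $E_M$ in the same way from the $\chi_j$. Then
\[
\vartheta=(1+2\eta)^{-D}\vartheta_0\one_{E_Z}\one_{E_M}
\]
belongs to $\Theta$, and $|\vartheta|\le|\vartheta_0|$. By Hoeffding's inequality, each event fails with probability at most $e^{-2\eta^2d'/H^4}$. Moreover, $\Qx\vartheta_0^2\le\Q(\sum_Sf_S^2)\,\Q(\sum_Sg_S^2)\le(1+\eta)^{2D}$. Cauchy--Schwarz now gives the bound on $\Qx\vartheta$.
\end{proof}

\section{Proofs of Propositions \ref{prop:risk} and \ref{prop:weight}}\label{app:prop}

\begin{proof}[Proof of Proposition~\ref{prop:risk}]
Fix $w$, and let $\tilde u=u\wedge L$ and $\tilde v=v\wedge L$. For $\theta=\sum_lf_lg_l\in\Theta$, dominated convergence and Cauchy--Schwarz give
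\begin{equation}\label{eq:bias}
|\Q(\omega\tilde u\tilde v\theta)-\Qx(\tilde u\tilde v\theta)|\le\delta(\omega)\sum_l\|\tilde uf_l\|\,\|\tilde vg_l\|\le\delta(\omega)\|u\|\,\|v\|.
\end{equation}
Since $\Q u=\Q v=1$, truncation changes $\Qx(uv\theta)$ by at most $\Q(u-L)_++\Q(v-L)_+\le2B/L$. Average over $W$ to bound the bias. The variance is at most $\E\alpha^2/n\le BL^4V/n$. For a diagonal index, $\tilde u=\tilde v=1$ and there is no truncation error.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weight}]
If $\eps\ge1$, then $\omega_\eps=0$ and $\delta(\omega_\eps)=1$. Assume $\eps<1$.

\emph{Imbalance.} Pairs with $\rho_j=0$ contribute a fixed tensor factor $\Pi$, which we suppress. By Lemma~\ref{lem:path}, $T_j\{b_j(x)\}=\sum_ix^iT_{j,i}$ is an analytic family of contractions on the unit disc. Hence $\|T_{j,i}\|\le1$. Comparing coefficients near $x=0$ shows that $\ell_{j,i}$ represents $T_{j,i}$. Let $T_\nu=\bigotimes_jT_{j,\nu_j}$. For $\mathrm{Re}\,s>0$, the series
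\[
\Gamma(s)=\sum_\nu(\rho^\nu)^sT_\nu=\bigotimes_jT_j\{b_j(\rho_j^s)\}
\]
converges absolutely, $\|\Gamma(s)\|\le1$, and $\Gamma(1)=\Pi$. The characteristic function of the Cauchy law gives, for $x>0$,
\[
x-x\Big(1-\frac{\eps^2}{x^2}\Big)_+=\eps e^{-|\log(x/\eps)|}=\eps\int_{\mathbb R}(x/\eps)^{\mathrm iy}\frac{\mathrm dy}{\pi(1+y^2)}.
\]
Set $x=\rho^\nu$, multiply by $(\rho^\nu)^\sigma T_\nu$ with $\sigma>0$, and sum over $\nu$. We obtain
\[
\Gamma(1+\sigma)-\sum_{\nu:\,\rho^\nu>\eps}\Big(1-\frac{\eps^2}{\rho^{2\nu}}\Big)(\rho^\nu)^{1+\sigma}T_\nu
=\eps\int_{\mathbb R}\eps^{-\mathrm iy}\,\Gamma(\sigma+\mathrm iy)\frac{\mathrm dy}{\pi(1+y^2)}.
\]
The right side has norm at most $\eps$. As $\sigma\downarrow0$, the left side tends to $\Pi$ minus the operator represented by $\omega_\eps$. Thus $\delta(\omega_\eps)\le\eps$.

\emph{Second moment.} We have $|b_j(x)-\rho_j|\le2|x|$ on the unit disc. Cauchy's estimate on $|x|=r/2$ therefore gives $\|\ell_{j,i}\|\le C_1^i$, with $C_1=C_1(p_0)\ge1$. Also $\ell_{j,0}=1$, and $\ell_{j,i}$ is centered for $i\ge1$. Terms of \eqref{eq:omega} whose indices $\nu$ have different supports are thus orthogonal. Let
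\begin{equation}\label{eq:K}
K=\lfloor\log(1/\eps)/\log(1/\bar\rho)\rfloor.
\end{equation}
If $\rho^\nu>\eps$, then $\sum_j\nu_j\le K$, and the support $S$ of $\nu$ has $\rho_S>\eps$. At most $\binom K{|S|}\le2^K$ such indices have support $S$. Hence $\Q\omega_\eps^2\le(2C_1)^{2K}N(\eps)\le\eps^{-C}N(\eps)$.

\emph{The form \eqref{eq:damp}.} As noted in the proof of Lemma~\ref{lem:path}, the linear path represents $\Pi+tU_1$ whenever $\lambda_j$ is square integrable. The imbalance argument therefore applies unchanged. Expanding $1-b_j(x)/\rho_j=(1-\rho_j^2)x/\{\rho_j(1-\rho_jx)\}$ gives
\[
\rho_j^i\ell_{j,i}=(1-\rho_j^2)\rho_j^{2(i-1)}(\lambda_j-1),\qquad i\ge1.
\]
Grouping \eqref{eq:omega} by support yields \eqref{eq:damp}.
\end{proof}

The same counting relates $N(\eps)$ to the non-linear canonical correlations. They are products of singular values of the individual pairs, and each $\rho_S$ is one of them. A Gaussian pair has singular values $\rho_j^l$, $l\ge0$, and a finite pair has at most $1/p_0$ of them. Each set with $\rho_S>\eps$ thus supports at most $\max(2,1/p_0)^K$ singular values above $\eps$, and other sets support none.

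\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:thr}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, apply Propositions~\ref{prop:risk} and \ref{prop:weight} with $\omega=\omega_{\eps/(3B)}$ and $L=6B/\eps$. The risk is at most $\eps$ once $n\ge9BL^4\Q\omega^2/\eps^2$.

For the lower bound, fix $\xi\in(0,1)$. Constants below depend only on $\xi$ and $p_0$. For each $\eps\in(0,1)$ we construct $\vartheta\in\Theta$ with
\begin{equation}\label{eq:goal}
\Qx\vartheta\ge c\,\eps^{(1+\xi)(1+2\xi)},\qquad\Q\vartheta^2\le\eps^{-C}/N(\eps).
\end{equation}

\emph{Step 1: weak pairs.} Apply Lemma~\ref{lem:clip} with $\eta=1$ and $\rho=\rho_j$, and call the resulting bound $H_1$. The function
\begin{equation}\label{eq:weak}
h_j=(\rho_j-\phi_j\chi_j)/(1+H_1^2)
\end{equation}
belongs to $\Theta$, with $\Q h_j=0$ and $\Qx h_j=\rho_j/(1+H_1^2)$. Call pair $j$ \emph{weak} if $0<\rho_j\le\tau:=(1+H_1^2)^{-1/\xi}$. For a weak pair, $\Qx h_j\ge\rho_j^{1+\xi}$. Given a non-empty family $\mathcal S$ of sets of weak pairs, let $\vartheta_0=|\mathcal S|^{-1}\sum_{S\in\mathcal S}\prod_{j\in S}h_j\in\Theta$. Its terms are orthogonal under $\Q$, so
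\begin{equation}\label{eq:step1}
\Qx\vartheta_0\ge\min_{S\in\mathcal S}\rho_S^{1+\xi},\qquad\Q\vartheta_0^2\le1/|\mathcal S|.
\end{equation}

\emph{Step 2: a group of comparable pairs.} Fix $\mu\in(0,1)$. We claim that for any $d'$ pairs with $\rho_j\ge\mu$ and any $0\le k\le d'$, some $\vartheta\in\Theta$ depending only on these pairs satisfies
\begin{equation}\label{eq:step2}
\Qx\vartheta\ge c_\mu\,\mu^{(1+2\xi)k},\qquad\Q\vartheta^2\le C_\mu^k\binom{d'}k^{-1}.
\end{equation}
By Lemma~\ref{lem:kappa}, there are $k_0\ge1$ and $F_0\in\mathcal F_{k_0}(\mu)$ with $F_0(0)\ge\mu^{(1+\xi)k_0}$. Let $D_0$ be the degree of $F_0$. For $k\ge1$, the polynomial $F=F_0^{\lceil k/k_0\rceil}$ lies in $\mathcal F_k(\mu)$, has degree at most $D_0k$, and satisfies $F(0)\ge\mu^{(1+\xi)(k+k_0)}$. Choose $\eta'\in(0,1]$ with $(1+2\eta')^{-D_0}\ge\mu^\xi$, and apply Lemma~\ref{lem:hide} with $\eta'$ and $D=D_0k$. If $d'\ge C_2k$ for a large enough $C_2=C_2(\mu)$, then $D\le d'/2$ and the exponential term is at most half of the main term. This gives \eqref{eq:step2}. If $k=0$ or $d'<C_2k$, then $\binom{d'}k\le2^{C_2k}$, and $\vartheta=1$ works.

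\emph{Step 3: combining groups.} Let $\mu_i=\bar\rho^{(1+\xi)^i}$, and choose $I\ge1$ with $\mu_I\le\tau$. Split the pairs with $\rho_j>\tau$ into groups $J_1,\dots,J_I$, placing $j$ in $J_i$ if $\mu_i<\rho_j\le\mu_{i-1}$. For such $j$ we have $\mu_i\ge\rho_j^{1+\xi}$.

Every set with $\rho_S>\eps$ has at most $K$ elements, with $K$ as in \eqref{eq:K}. So there are $k_1,\dots,k_I$ such that at least $N(\eps)/(K+1)^I$ of these sets satisfy $|S\cap J_i|=k_i$ for all $i$. Let $\mathcal S$ be the family of their weak parts. Then
\[
|\mathcal S|\prod_{i=1}^I\binom{|J_i|}{k_i}\ge\frac{N(\eps)}{(K+1)^I},\qquad
\min_{S\in\mathcal S}\rho_S^{1+\xi}\prod_{i=1}^I\mu_i^{k_i}\ge\eps^{1+\xi}.
\]
Take $\vartheta_0$ from Step 1, and take $\vartheta_i$ from Step 2 applied to $(J_i,\mu_i,k_i)$. The product $\vartheta=\prod_{i=0}^I\vartheta_i$ lies in $\Theta$. Its factors are independent under both $\Q$ and $\Qx$. Multiplying \eqref{eq:step1} and \eqref{eq:step2} gives the first part of \eqref{eq:goal}, together with $\Q\vartheta^2\le C^K(K+1)^I/N(\eps)$. Since $K+1\le2^K$, the second part follows.

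\emph{Step 4: conclusion.} Choose $\xi$ with $(1-\eta)(1+\xi)(1+2\xi)<1$, and use \eqref{eq:goal} with $\eps^{1-\eta}$ in place of $\eps$. For $n\le\eps^CN(\eps^{1-\eta})/8$, Lemma~\ref{lem:two} gives
\[
\R_n\ge\frac c{2B^2}\,\eps^{(1-\eta)(1+\xi)(1+2\xi)}.
\]
This exceeds $\eps$ when $\eps$ is small enough. Enlarging $C$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:thr}]
(a) Let $d_\tau=\#\{j:\rho_j>\tau\}$. For fixed $\eps$ we have $N(\eps)\le(1+d_\eps)^K$, which gives sufficiency. Conversely, suppose $d_\tau\ge n^\gamma$ along a subsequence, for some $\tau,\gamma>0$. Fix an integer $k>1/\gamma$. Then $N(\tau^k)\ge\binom{d_\tau}k\gg n$. Theorem~\ref{thm:main} with $\eta=1/2$ gives $\R_n>\eps$ eventually along the subsequence, for a small fixed $\eps\le\tau^{2k}$.

(b) Let $k_n=\log n/\log(d/\log n)$, so that $k_n\to\infty$ and $k_n=o(\log n)$. If $k\sim ck_n$ for a constant $c>0$, then
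\[
\log N(\rho^k)=\log\sum_{i<k}\binom di\sim k\log(d/k)\sim c\log n,
\]
while $\rho^{\pm Ck}=n^{o(1)}$. By Theorem~\ref{thm:main}, eventually $n^*(\rho^k)\le n$ if $c<1$, and $n^*(\rho^k)>n$ if $c(1-\eta)>1$. Since $\eta$ is arbitrary, the claim follows.
\end{proof}

\section{Proof of Theorem \ref{thm:gauss}}

\emph{Lower bound.} By Lemma~\ref{lem:two}, $\R_n\ge\frac12\Qx\vartheta$ whenever $\vartheta\in\Theta$ and $\Q\vartheta^2\le1/(8n)$. We use three such functions. The constant $(8n)^{-1/2}$ gives the rate $n^{-1/2}$. With $h_j$ from \eqref{eq:weak}, the function $(4n)^{-1}\sum_{j\le n}h_j$ gives $\R_n\ge c\rho_n=n^{-\beta+o(1)}$. Finally, take $\vartheta=\one(z_1>x)\one(m_1<-x)$ with $x^2=(1-\rho_1)\log(8n)$. Then
\[
\Q\vartheta^2\le\Q(Z_1-M_1>2x)\le e^{-x^2/(1-\rho_1)}=\frac1{8n},\qquad
\Qx\vartheta=e^{-\{1+o(1)\}x^2}=n^{-(1-\rho_1)+o(1)}.
\]

\emph{Upper bound.} Fix $q$ with $0<1/q<\min\{1/2,1-\rho_1,\beta\}$. Integration in the coordinates $y_\pm$ shows that, for $p\ge1$, $\Q_j\lambda_j^p$ is finite if and only if $p\rho_j<1$. For $\rho_j\le1/4$ it also gives
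\[
\Q_j(\lambda_j-1)^2=\frac{1-\rho_j^2}{\sqrt{1-4\rho_j^2}}-1\le2\rho_j^2.
\]
Let $J_0=\{j:\rho_j>1/4\}$, which is a fixed finite set, and let $\Lambda=\prod_{j\in J_0}\lambda_j$. Our choice of $q$ ensures that $\Q\Lambda^{q/(q-1)}<\infty$. Let $\omega'_\eps$ be the weight \eqref{eq:damp} built from the remaining pairs. For every $\eps>0$ and every $d$,
\[
\Q(\omega_\eps')^2\le\sum_{S:\,\rho_S>\eps}2^{|S|}\rho_S^2\le\eps^{2-q}\prod_{j\ge1}(1+2\rho_j^q)\le C\eps^{2-q},
\]
because $q>2$ and $q\beta>1$. Now use the weight
\[
\omega=\Lambda\,\omega'_{\eps\Lambda^{1/(q-1)}}.
\]
When the coordinates in $J_0$ are held fixed, a function in $\Theta$ remains in $\Theta$. Apply \eqref{eq:bias} with these coordinates fixed, and then integrate over them. The bias is at most $\eps\,\Q\Lambda^{q/(q-1)}$. In the same way,
\[
\Q\omega^2\le C\eps^{2-q}\,\Q\Lambda^{2+(2-q)/(q-1)}=C\eps^{2-q}\,\Q\Lambda^{q/(q-1)}.
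\]
With $\eps=n^{-1/q}$, both the bias and the standard deviation of \eqref{eq:est} are $O(n^{-1/q})$. Let $1/q$ increase to its upper limit. \qed

\section{Proof of Theorem \ref{thm:stair}}

\emph{Lower bound.} The assumptions imply $d\to\infty$. Fix $F\in\mathcal F_k(\rho)$ of degree $D$ with $F(0)>0$, and fix $\eta\in(0,1]$. The function of Lemma~\ref{lem:hide} satisfies $n\Q\vartheta^2=O(n/d^k)\to0$. By Lemma~\ref{lem:two}, $\liminf\R_n\ge(1+2\eta)^{-D}F(0)$. Let $\eta\downarrow0$, take the supremum over $F$, and use Lemma~\ref{lem:kappa}.

\emph{Upper bound.} Group the tensor products of the spaces in Lemma~\ref{lem:path} by total level. This gives $\bigotimes_jT_j(t)=\bigoplus_lt^lV_l$, where the $V_l$ are contractions and $V_0=\Pi$. Near $t=\rho$, this operator is represented by $\ell(t)=\prod_j\ell_j(t)$. Let $p$ attain the minimum in \eqref{eq:kappa}, and set
\[
\omega=p\Big(t\frac{\mathrm d}{\mathrm dt}\Big)\ell(t)\Big|_{t=\rho}.
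\]
This weight represents $\bigoplus_lp(l)\rho^lV_l$, so $\delta(\omega)\le\kappa_k(\rho)$.

By Lemma~\ref{lem:path} and the Schwarz lemma, $\|\ell_j(t)-1\|\le C|t-\rho|$. Hence
\[
\|\ell(t)\|^2=\prod_j\{1+\|\ell_j(t)-1\|^2\}\le\exp(C^2d|t-\rho|^2).
\]
Cauchy's estimate on the circle $|t-\rho|=r/\sqrt d$ gives $\|\ell^{(i)}(\rho)\|=O(d^{i/2})$ for fixed $i$. The weight $\omega$ is a fixed linear combination of these derivatives with $i<k$, so $\Q\omega^2=O(d^{k-1})=o(n)$. Proposition~\ref{prop:risk} yields $\limsup\R_n\le\kappa_k(\rho)$.

Finally, $\kappa_1(\rho)=\min_c\max\{|1-c|,|c|\rho\}=\rho/(1+\rho)$, and the order of $\kappa_k(\rho)$ is given by Lemma~\ref{lem:kappa}. \qed

\section{Proofs of Theorem \ref{thm:net} and Proposition \ref{prop:fit}}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Fix $w$, and define $\rho\in(0,1)$ by $\rho^2=(1-p_0^\Delta)^{1/\Delta^2}$. Let $f=\sum_Rf_R$ be the Hoeffding decomposition of a function of $Z$. We first show that
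\begin{equation}\label{eq:decay}
\|\E_\Q(f\mid M)\|^2\le\sum_R\rho^{2|R|}\|f_R\|^2.
\end{equation}
Generate each mediator using its own independent coin. With probability $p_0$ it takes a fixed value, and otherwise it is drawn from the residual conditional law. Call a confounder \emph{hidden} if all its children take the first option, and let $U$ be the set of hidden confounders. Given the coins and the other confounders, $M$ is independent of $Z_U$. Jensen's inequality gives
\[
\|\E_\Q(f\mid M)\|^2\le\sum_R\Pr(R\cap U=\emptyset)\|f_R\|^2.
\]
Each confounder shares a child with at most $\Delta(\Delta-1)$ others. So $R$ contains at least $|R|/\Delta^2$ confounders with disjoint sets of children. They are hidden independently, each with probability at least $p_0^\Delta$. This proves \eqref{eq:decay}.

Let $p$ attain $\kappa_k(\rho)$, and write $p(l)=\sum_{i<k}\gamma_i\binom li$. Since $\kappa_k(\rho)\le1$, we have $|p(l)|\le2\rho^{-l}$. The coefficient $\gamma_i$ is the $i$th forward difference of $p$ at zero, so $|\gamma_i|\le2(2/\rho)^i$. Let $E_i$ integrate out $z_i$, let $\nabla_S=\prod_{i\in S}(\mathrm{Id}-E_i)$, and put $h(z,m)=\Q(m\mid z)$. Define
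\[
\omega=\sum_{|S|<k}\gamma_{|S|}\,\frac{\nabla_Sh}h .
\]
Changing $z_S$ alters at most $\Delta|S|$ factors of $h$, each of which lies in $[p_0,1]$. Thus $|\nabla_Sh|/h\le(2p_0^{-\Delta})^{|S|}$, and $|\omega|\le(Cd)^k$.

The operator $\nabla_S$ is self-adjoint, and $\nabla_Sf_R=\one(S\subset R)f_R$. It follows that
\[
\Q(\omega fg)-\Qx(fg)=\Q(\tilde fg),\qquad\tilde f=\sum_R\{p(|R|)-\one(R=\emptyset)\}f_R .
\]
Applying \eqref{eq:decay} to $\tilde f$ gives $\delta(\omega)\le\kappa_k(\rho)$. By Lemma~\ref{lem:kappa}, this is at most $\eps/(3B)$ for some $k\le C\log(1/\eps)$. Proposition~\ref{prop:risk} with $L=6B/\eps$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fit}]
Under the fitted design, clipping changes the mean of $\hat\alpha\theta$ by at most $V/(V/\eps)=\eps$. Passing to the true design changes the mean of the clipped product by at most $2\zeta V/\eps$, and it changes $\psi^R$ by at most $2\zeta$. The standard deviation of the estimator is at most $(V/\eps)n^{-1/2}$. Adding these terms to the bias $\eps$ gives the bound.
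\end{proof}

\end{document}
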